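# Derived Cones and Multipliers on Products of Cantor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breckner's derived sets need only a topology on the underlying space. We ask whether they, and the multiplier rule, have any content when this space is totally disconnected. We study weak multiobjective problems with $m$ objective and constraint functions on a product of $n$ subsets of the line. The data are differentiable at the solution, strictly so for the constraints of equality type. We prove that every local solution has a multiplier for which the one-sided Newhouse thicknesses, truncated at $1$, of the violated coordinate directions add up to at most $1000m$. If all these thicknesses are at least $\tau$, the Lagrange equations therefore hold in all but $1000m/\tau$ coordinates, whatever $n$ may be. For $\tau\le 1/4$ the order $m/\tau$ is best possible. For strictly differentiable data we also construct derived cones on such products.

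**Keywords:** *Multiobjective optimization, multiplier rule, derived cone, Cantor set, thickness, vector balancing*

**AMS subject classification:** 90C29, 90C46, 28A80

## 1. Introduction

This paper deals with the problem

**(P)** Maximize $f_1(x)$ weakly with respect to $K_1$ subject to $x\in X$, $f_2(x)\in K_2$, $f_3(x)\in K_3$.

Here $X$ is a topological space, $f=(f_1,f_2,f_3)$ maps $X$ into $\mathbb R^m=\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3}$, and $K=K_1\times K_2\times K_3$ is a product of convex cones. The cones $K_1,K_2$ have interior points, and $K_2,K_3$ are closed. A feasible point $\bar x$ is a *local solution* if no feasible $x$ in some neighbourhood of $\bar x$ satisfies $f_1(x)\in f_1(\bar x)+\operatorname{int}K_1$.

Following Hestenes [12], a set $D\subseteq\mathbb R^m$ is called *derived* for $f$ at $\bar x$ if any $d^1,\dots,d^p\in D$ admit a map $\omega$ from a neighbourhood of $0$ in $\mathbb R^p_+$ into $X$ such that

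(i) $\omega(0)=\bar x$,

(ii) $f\circ\omega$ is continuous,

(iii) $f(\omega(t))=f(\bar x)+t_1d^1+\dots+t_pd^p+o(\|t\|)$.

Nieuwenhuis [20] carried Hestenes' multiplier rule over to cone constraints, and Breckner [4] to problem (P). Breckner's $K$-derived convex cones include all derived convex cones for which $\omega$ can be taken continuous at $0$ [4: Corollary 3.2]. His Theorem 4.1 gives, for a local solution and a $K$-derived convex cone $D$, a non-zero $\lambda\in K^*$ with $\langle\lambda_2,f_2(\bar x)\rangle=0$ and $\langle\lambda,d\rangle\le0$ on $D$.

Breckner stresses that $X$ needs no algebraic structure, and he asks for continuity of $\omega$ at one point only. His theory thus formally covers totally disconnected spaces. *Does it say anything about them?* The natural test is a smooth function on a product $X=E_1\times\dots\times E_n$ of Cantor sets. Such products occur, for instance, when each $x_i=\sum_k\varepsilon_{ik}\beta^k$ is the value of an infinite sequence of yes-or-no decisions, discounted by $\beta<1/2$.

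The usual tools are silent here. Every continuous variation $\omega$ is constant, so Boltyanskii's tents [2] of $X$ are trivial. Left and right endpoints of gaps accumulate at each point of $E_i$. Hence the normal cones of Clarke [5] and Mordukhovich [18] equal $\mathbb R^n$ everywhere on $X$, and the corresponding multiplier rules hold at every feasible point.

We show that the answer is nevertheless affirmative. Let $\tau_i^+,\tau_i^-\in[0,1]$ be the thicknesses of $E_i$ to the right and to the left of $\bar x_i$, as defined in Section 2. Let $a^1,\dots,a^n$ be the columns of the derivative of $f$ at $\bar x$. The Fritz John conditions would demand $\langle\lambda,a^i\rangle\le0$ whenever $x_i$ can increase, and $\langle\lambda,a^i\rangle\ge0$ whenever it can decrease. We measure their failure by the *defect*

$$\delta(\lambda)=\sum_{i:\ \langle\lambda,a^i\rangle>0}\tau_i^+\ +\sum_{i:\ \langle\lambda,a^i\rangle<0}\tau_i^- .\tag{1.1}$$

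Three results are proved.

Firstly, let $f$ be strictly differentiable at $\bar x$. Then the cone polar to the vectors of defect at most $1000m$ is $K$-derived for every $K$, provided that it has interior points (Theorem 4.2).

Secondly, let $f_1,f_2$ be differentiable and $f_3$ strictly differentiable at a local solution. Then there is a multiplier of defect at most $1000m$ (Theorem 5.1). The sets $E_i$ are arbitrary, the constraints are exact, and no constraint qualification is needed. The bound depends neither on $n$ nor on the derivative. As a consequence, under strict differentiability the parameters $t_j$ in (iii) may be confined to Cantor sets of any fixed positive thickness without losing the exact multiplier rule (Corollary 5.2).

Thirdly, the bound is optimal up to the absolute constant, already for linear $f$ and for every $K$ whose closure contains no line (Theorem 5.3).

The pattern "all but boundedly many factors behave as if convex" is that of the Shapley–Folkman lemma [22]. That lemma, however, gives approximate solutions of equations, and we need exact ones at arbitrarily small scales. The closest earlier results concern sums of thick sets. After Newhouse [19], Astels [1] proved that a sum of Cantor sets in $\mathbb R$ with thicknesses $\tau_i$ contains an interval if $\sum\tau_i/(1+\tau_i)\ge1$. Feng and Wu [8] and Kominers [15] found interior points in sums of many subsets of $\mathbb R^m$, each thick in all directions, by passing from scale to scale as we shall do. Our summands $E_ia^i$ lie on lines, whose configuration may be arbitrarily ill-conditioned. Moreover, a nonlinear map has to cover a cone with a prescribed vertex.

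Section 3 provides the two tools for this. One of them rests on the recent solution of the Komlós problem by Guo, Fang and Lu [10] (see also [14]). Without that theorem our proofs give $25m^{3/2}$ in place of $1000m$.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $B$ for the closed Euclidean unit ball of $\mathbb R^m$. The dual cone of $M$ is $M^*=\{\lambda\mid\langle\lambda,y\rangle\ge0\text{ for all }y\in M\}$. Symmetric matrices are ordered by $\preceq$. Throughout,

$$\kappa=\min\{\sqrt m/2,\ 20\},\qquad N=50\kappa m=\min\{25m^{3/2},\ 1000m\}.$$

A map $g:X\to\mathbb R^m$ on a set $X\subseteq\mathbb R^n$ is *strictly differentiable* at $\bar x\in X$ with derivative $A$ if
$$g(x)-g(x')-A(x-x')=o(\|x-x'\|)\quad\text{as }x,x'\to\bar x\text{ in }X.$$
It is *differentiable* if this holds with $x'=\bar x$. Restrictions of $C^1$ maps are strictly differentiable.

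Two known results will be used.

**Proposition 2.1** ([10: Corollary 2.3]). *Let $C=-C\subset\mathbb R^m$ be bounded, open and convex. Let $\rho\in W^{1,1}(\mathbb R^m)$ be a probability density that vanishes almost everywhere outside $C$ and satisfies $\int|\partial_h\rho|\le\gamma\|h\|$ for all $h$. If $\gamma\|v^j\|\le1/3$ for $j=1,\dots,p$, then $\sum_j\pm v^j\in C$ for some choice of signs.*

**Proposition 2.2** ([3: Theorem 6.2], after a linear change of variables). *For a positive definite matrix $Y$ and a convex body $C$ put*
$$\mu_Y(C)=\inf\Big\{\int\langle\nabla\varphi,Y\nabla\varphi\rangle\ \Big|\ \varphi\in H^1_0(\operatorname{int}C),\ \int\varphi^2=1\Big\}.$$
*Then $\mu_Y(\sum\theta_lC_l)\le\sum\theta_l\mu_Y(C_l)$ for every finite convex combination of convex bodies.*

Let $F\subset\mathbb R$ be compact with at least two points. Its *gaps* are the components of $\mathbb R\setminus F$, including the two unbounded ones. We call $F$ *$\tau$-thick* if
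$$\operatorname{dist}(G,G')\ge\tau\min\{|G|,|G'|\}$$
for any two distinct gaps of which at least one is bounded. This means that the Newhouse thickness of $F$ is at least $\tau$. The property is invariant under translations and dilations.

For an arbitrary set $E\subseteq\mathbb R$ and $e\in E$, let $\tau^+(E,e)$ be the supremum of all $\tau\in(0,1]$ such that $E$ contains a $\tau$-thick set with least element $e$. If there is no such set, put $\tau^+(E,e)=0$. Define $\tau^-(E,e)$ in the same way with the greatest element. For the middle-thirds set one has $\tau^+=1$ at $0$ and $\tau^\pm\ge1/4$ at $1/4$.

Let $F$ be $\tau$-thick with $0<\tau\le1$, and let $0<r\le\operatorname{diam}F$. Deleting from $\mathbb R$ all gaps longer than $r$ leaves finitely many compact intervals, the *$r$-bridges*. Each has length at least $\tau r$, and each of its points is within $r/2$ of $F$. Put
$$F(\tau,r)=\{y\mid [y-\tau r/2,\ y+\tau r/2]\text{ lies in an }r\text{-bridge}\}.$$

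**Proposition 2.3.** *If $y\in F(\tau,r)$ and $|z-y|\le\tau r/4$, then there are $y^-,y^+\in F(\tau,r/2)$ with $y^-\le z\le y^+$ and $y^+-y^-\le3r/2$.*

**Proof.** Let $[p,q]$ be the $r$-bridge containing $y$. Then $z\in[p+\tau r/4,\ q-\tau r/4]$. The interval $[p,q]$ consists of $(r/2)$-bridges separated by gaps of length at most $r$. The first begins at $p$ and the last ends at $q$. Shortening each of them by $\tau r/4$ at both ends gives non-empty subintervals of $F(\tau,r/2)$. The point $z$ lies in one of these or between two consecutive ones, whose distance is at most $r+\tau r/2$. ∎

## 3. Normalization and rounding of systems of vectors

The first proposition removes the conditioning of the derivative. It is related to John's decomposition of the identity [13], to Lewis' change of density [16] and to Forster's normalization [9]. Capping the weights recalls the reweighting in [6]. What we need is a version for half-spaces, which also controls the barycentre.

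**Proposition 3.1.** *Let $b^1,\dots,b^p\in\mathbb R^m\setminus\{0\}$, $\alpha_1,\dots,\alpha_p>0$ and $d\in\mathbb R^m$. Suppose that*
$$\sum_{j:\ \langle\lambda,b^j\rangle>0}\alpha_j>m\qquad\text{whenever }\lambda\ne0\text{ and }\langle\lambda,d\rangle\ge0.\tag{3.1}$$
*Then there are an invertible matrix $L$ and numbers $c_j\in[0,\alpha_j]$ such that the vectors $u^j=Lb^j/\|Lb^j\|$ satisfy*
$$\sum_jc_j\,u^j(u^j)^T=I,\qquad\sum_jc_ju^j\in\mathbb R_+Ld.$$

**Proof.** By (3.1) and separation, $d$ is an interior point of the convex cone generated by the $b^j$. Hence $d-\varepsilon\sum b^j$ belongs to this cone for small $\varepsilon>0$. So the closed convex cone
$$\mathcal T=\Big\{t\in\mathbb R^p_+\ \Big|\ \sum t_jb^j\in\mathbb R_+d\Big\}$$
contains a point with positive coordinates.

For a positive definite $S$ put $|b|_S=\langle b,S^{-1}b\rangle^{1/2}$ and $\beta_j(S)=\min\{1,\alpha_j/|b^j|_S\}$. Let $t(S)$ be the unique maximizer of $\sum\log t_j$ over those $t\in\mathcal T$ with $0<t_j\le\beta_j(S)$ for all $j$. It depends continuously on $S$. Indeed, for $0<\theta<1$ the point $\theta t(S)$ is admissible for all matrices near $S$, so every limit of maximizers is a maximizer.

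Let $M=(1+\sum\|b^j\|)^2$ and $0<\eta\le1$. If $\eta I\preceq S\preceq MI$, then $|b|_S\ge\|b\|/\sqrt M$. Therefore
$$S\mapsto\eta I+\sum_jt_j(S)\,\frac{b^j(b^j)^T}{|b^j|_S}$$
maps the compact convex set $\{\eta I\preceq S\preceq MI\}$ into itself. By Brouwer's theorem it has a fixed point $S_\eta$.

Write $t_j=t_j(S_\eta)$ and $c_j=t_j|b^j|_{S_\eta}\le\alpha_j$. Multiplying the fixed point equation by $S_\eta^{-1}$ and taking traces gives $\sum c_j\le m$. Together with (3.1) this shows:

(∗) If $\nu\neq0$ and $\langle\nu,d\rangle\ge0$, then $c_j<\alpha_j$ for some $j$ with $\langle\nu,b^j\rangle>0$.

The constraints $\sum t_jb^j=sd$, $s\ge0$, $t_j\le\beta_j$ are linear. The Kuhn–Tucker theorem thus gives $\lambda=\lambda_\eta$ with
$$\langle\lambda,d\rangle\ge0,\qquad\sum_jt_j\langle\lambda,b^j\rangle=0,\qquad1+t_j\langle\lambda,b^j\rangle\ge0,$$
where the last inequality is an equality if $t_j<\beta_j$. It follows that $t_j\langle\lambda,b^j\rangle\le p$ for all $j$, and that
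$$t_j<1\ \text{ and }\ 1+t_j\langle\lambda,b^j\rangle>0\quad\text{imply}\quad c_j=\alpha_j.\tag{3.2}$$

Let $\eta\to0$ along a sequence for which $S_\eta\to S$ and $t(S_\eta)\to\bar t\in\mathcal T$.

The vectors $\lambda_\eta$ are bounded. Otherwise we may assume $\|\lambda_\eta\|\to\infty$ and $\lambda_\eta/\|\lambda_\eta\|\to\nu$, where $\langle\nu,d\rangle\ge0$. If $\langle\nu,b^j\rangle>0$, then $\langle\lambda_\eta,b^j\rangle\to\infty$ and so $t_j\to0$. By (3.2), eventually $c_j=\alpha_j$ for all these $j$, contrary to (∗).

The matrix $S$ is invertible. Otherwise choose $\nu\ne0$ in its kernel with $\langle\nu,d\rangle\ge0$. If $\langle\nu,b^j\rangle>0$, then
$$|b^j|_{S_\eta}\ge\langle\nu,b^j\rangle/\langle\nu,S_\eta\nu\rangle^{1/2}\to\infty,$$
and so $t_j\to0$. Since $\lambda_\eta$ is bounded, (3.2) again contradicts (∗).

In the limit, $S=\sum\bar t_j\,b^j(b^j)^T/|b^j|_S$. The assertion follows with $L=S^{-1/2}$ and $c_j=\bar t_j|b^j|_S$. ∎

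The second proposition bounds rounding errors by a zonotope, with no dependence on the dimension. Heck, Reis and Rothvoss [11] obtained balancing results in normalized zonotopes, with a logarithmic loss, by splitting them into smaller ones. We split by volume sampling [7]. The cosine density comes from [21], and the combination of Minkowski convexity with separation from [10].

**Proposition 3.2.** *Let $u^1,\dots,u^p$ be unit vectors and $w_j\ge0$ numbers with $\sum w_ju^j(u^j)^T=I$. Put $Z=\{\sum s_ju^j\mid|s_j|\le w_j\}$. Then $B\subseteq Z$. Moreover, if $y_j^-\le z_j\le y_j^+$ and $y_j^+-y_j^-\le\ell$ for all $j$, then there are $y_j\in\{y_j^-,y_j^+\}$ with*
$$\sum_j(y_j-z_j)u^j\in\kappa\ell Z.$$

**Proof.** The identity $b=\sum w_j\langle u^j,b\rangle u^j$ shows that $B\subseteq Z$.

At a vertex of the polytope $\{y\in\prod[y_j^-,y_j^+]\mid\sum(y_j-z_j)u^j=0\}$, at most $m$ coordinates are not endpoints. Round these independently at random, preserving their means. The expected squared norm of the error is at most $m\ell^2/4$. This proves the assertion with the constant $\sqrt m/2$. It remains to prove it with the constant $20$.

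*Step 1.* Let $V$ be an $m\times2m$ matrix of rank $m$, and put $S=VV^T$ and $C_V=V[-1,1]^{2m}$. We show that
$$\mu_Y(C_V)\le\tfrac{\pi^2}4\operatorname{tr}(YS^{-1})\qquad\text{for every positive definite }Y.\tag{3.3}$$
Let $\psi(t)=\prod_l\cos(\pi t_l/2)$ on $[-1,1]^{2m}$ and $\psi=0$ elsewhere. Then $\|\psi\|_2=1$ and $\|\partial_v\psi\|_2=\frac\pi2\|v\|$. With $W=V^TS^{-1}$ define
$$\varphi(x)=(\det S)^{-1/4}\,\|\psi(Wx+\cdot)\|_{L^2(\ker V)}.$$
This function is Lipschitz, vanishes outside $C_V$, and has $\|\varphi\|_2=1$. The triangle inequality in $L^2(\ker V)$ gives
$$\|\varphi(\cdot+h)-\varphi\|_2\le\|\psi(\cdot+Wh)-\psi\|_2\le\tfrac\pi2\|Wh\|.$$
Hence $\|\partial_h\varphi\|_2^2\le\frac{\pi^2}4\langle h,S^{-1}h\rangle$, which implies (3.3).

*Step 2.* Let $\xi^1,\dots,\xi^{2m}$ be independent random vectors, each equal to $u^j$ with probability $w_j/m$. Thus $\mathbb E\,\xi^l(\xi^l)^T=I/m$. For $S_k=\sum_{l\le k}\xi^l(\xi^l)^T$ with $m\le k\le2m$, the Cauchy–Binet formula gives
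$$\mathbb E\det S_k=\frac{k!}{(k-m)!}\,m^{-m},\qquad\mathbb E\operatorname{adj}S_k=\frac{k!}{(k-m+1)!}\,m^{1-m}I.$$
Let $\mathbb E'$ denote expectation with the density $\det S_{2m}/\mathbb E\det S_{2m}$. Under this law $S_{2m}$ is invertible, and
$$\mathbb E'S_{2m}^{-1}\preceq\frac{\mathbb E\operatorname{adj}S_{2m}}{\mathbb E\det S_{2m}}=\frac m{m+1}I.$$

Each $\xi^l$ keeps its original distribution. Indeed,
$$\det S_{2m}=\det S_{2m-1}+\langle\xi^{2m},(\operatorname{adj}S_{2m-1})\,\xi^{2m}\rangle,$$
and the conditional expectation of this quantity given the unit vector $\xi^{2m}$ is constant. For $V=(\xi^1,\dots,\xi^{2m})$, the Minkowski average $\mathbb E'C_V$ is therefore $2m\sum_j\frac{w_j}m[-u^j,u^j]=2Z$. Proposition 2.2 and (3.3) yield
$$\mu_Y(2Z)\le\frac{\pi^2}4\,\frac m{m+1}\operatorname{tr}Y.\tag{3.4}$$

*Step 3.* Let $\mathcal J$ be the convex hull of the matrices $\int\nabla\varphi\,\nabla\varphi^T$ with $\varphi\in H_0^1(\operatorname{int}2Z)$ and $\|\varphi\|_2=1$. It meets the open convex set $\{J\prec\frac{\pi^2}4I\}$. Otherwise separation would give a non-zero $Y\succeq0$ with $\operatorname{tr}(YJ)\ge\frac{\pi^2}4\operatorname{tr}Y$ on $\mathcal J$. This contradicts (3.4) for $Y+\varepsilon I$ with small $\varepsilon>0$.

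So there is a finite convex combination $\rho=\sum\theta_l\varphi_l^2$ with
$$\int|\partial_h\rho|\le2\Big(\sum_l\theta_l\|\partial_h\varphi_l\|_2^2\Big)^{1/2}\le\pi\|h\|\qquad\text{for all }h.$$
By Proposition 2.1, every finite family of vectors in $B$ has a signed sum in $6\pi Z\subseteq20Z$.

*Step 4.* We finish by the dyadic rounding of [17]. Assume $\ell>0$, put $h^j=(y_j^+-y_j^-)u^j/\ell\in B$, and write $z_j=y_j^-+\theta_j(y_j^+-y_j^-)$ with $\theta_j\in[0,1]$.

Suppose all $\theta_j$ are multiples of $2^{-k}$, where $k\ge1$. Add $\pm2^{-k}$ to the odd multiples, with signs given by Step 3. All $\theta_j$ become multiples of $2^{1-k}$ in $[0,1]$, and $\sum\theta_jh^j$ changes by an element of $2^{-k}\cdot20Z$. After $k$ such steps all $\theta_j$ are $0$ or $1$, and the total change lies in $20Z$. Arbitrary $\theta_j$ are handled by approximation, since there are only finitely many roundings. ∎

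## 4. The defect and K-derived cones

From now on $X=E_1\times\dots\times E_n$ with arbitrary sets $E_i\subseteq\mathbb R$, unless stated otherwise. We fix $\bar x\in X$ and put $\tau_i^\pm=\tau^\pm(E_i,\bar x_i)$. For a matrix $A$ with columns $a^1,\dots,a^n$ the defect is given by (1.1). It is lower semicontinuous and invariant under multiplication of $\lambda$ by positive numbers.

**Proposition 4.1.** *Let $g:X\to\mathbb R^m$ be strictly differentiable at $\bar x$ with derivative $A$, and let $d\in\mathbb R^m$. Suppose that $\delta(\lambda)>N$ whenever $\lambda\ne0$ and $\langle\lambda,d\rangle\ge0$. Then there are $\varepsilon,M>0$ such that*
$$g(\bar x)+t(d+\varepsilon B)\subseteq g\big(\{x\in X\mid\|x-\bar x\|\le Mt\}\big)\qquad\text{for }0<t\le\varepsilon.$$

**Proof.** Assume $\bar x=0$ and $g(0)=0$.

*Step 1: normalization.* Consider the pairs $(i,\sigma)$, $\sigma\in\{+,-\}$, with $a^i\ne0$ and $\tau_i^\sigma>0$. For each of them put $\theta_i^\sigma=\frac{48}{50}\tau_i^\sigma$. Choose a $\theta_i^\sigma$-thick set $F_i^\sigma\subseteq E_i$ that has $0$ as its least element if $\sigma=+$, and as its greatest element if $\sigma=-$.

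Proposition 3.1 applies to the vectors $\sigma a^i$ with the weights $\tau_i^\sigma/(50\kappa)=\theta_i^\sigma/(48\kappa)$. It gives a matrix $L$ and numbers
$$0\le c_i^\sigma\le\theta_i^\sigma/(48\kappa).$$
For all other pairs put $c_i^\sigma=0$. Let $w_i=c_i^++c_i^-$ and $v_i=c_i^+-c_i^-$.

We freeze at $0$ the coordinates with $w_i=0$ and omit them from the notation. We replace $g,d$ by $Lg,Ld$ and dilate each remaining coordinate. These operations do not affect the assertion, and after them the columns of $A$ are unit vectors $u^i$ with
$$\sum_iw_iu^i(u^i)^T=I,\qquad\sum_iv_iu^i=sd\quad\text{for some }s\ge0.$$
Let $Z$ be the zonotope of Proposition 3.2, and put $\rho(x)=g(x)-Ax$. Choose $r_0>0$, at most the diameter of each $F_i^\sigma$, such that
$$\|\rho(x)-\rho(x')\|\le\tfrac1{12}\|x-x'\|_\infty\quad\text{for }x,x'\in X\text{ with }\|x\|_\infty,\|x'\|_\infty\le6r_0.\tag{4.1}$$

*Step 2: the starting point.* Let $0<r\le r_0$. Put $\theta_i=16\kappa w_i$ and $y_i^0=24\kappa rv_i$. We show that $\theta_i\le1$, and we choose $\theta_i$-thick sets $F_i\subseteq E_i$, independent of $r$, with $y_i^0\in F_i(\theta_i,r)$.

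If $v_i\ge w_i/3$, then $c_i^+\ge2w_i/3$ and hence $\theta_i^+\ge2\theta_i$. Take $F_i=F_i^+$. Its first $r$-bridge contains $[0,2\theta_ir]$, and $\theta_ir/2\le y_i^0\le3\theta_ir/2$. The case $v_i\le-w_i/3$ is symmetric.

If $|v_i|<w_i/3$, then $c_i^\pm>w_i/3$ and hence $\theta_i^\pm\ge\theta_i$. Take $F_i=F_i^-\cup F_i^+$. This set is $\theta_i$-thick, because each of its bounded gaps $G$ has distance at least $\theta_i|G|$ from $0$. Its $r$-bridge through $0$ contains $[-\theta_ir,\theta_ir]$, and $|y_i^0|\le\theta_ir/2$.

In all cases $\theta_i\le1$ and $\|y^0\|_\infty\le3r/2$.

*Step 3: the iteration.* Let $\|b-24\kappa rsd\|\le r$. We shall find $x\in\prod F_i$ with $g(x)=b$ and $\|x\|_\infty\le6r$.

For a point $y$, let $P(y)\in\prod F_i$ be a coordinatewise nearest point, and put $G(y)=Ay+\rho(P(y))$. With $r_k=2^{-k}r$ we construct points $y^k$ such that
$$y^k\in\prod_iF_i(\theta_i,r_k),\qquad b-G(y^k)\in4\kappa r_kZ,\qquad\|y^k\|_\infty\le6r-4r_k.\tag{4.2}$$
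The first condition implies $\|P(y^k)-y^k\|_\infty\le r_k/2$, so (4.1) applies to the points $P(y^k)$.

For $k=0$ we have $Ay^0=24\kappa rsd$ and $\|P(y^0)\|_\infty\le2r$. Thus $\|b-G(y^0)\|\le r+r/6\le4\kappa r$. Since $B\subseteq Z$, (4.2) holds.

Given $y^k$, write $b-G(y^k)=A(z-y^k)$ with
$$|z_i-y_i^k|\le4\kappa r_kw_i=\theta_ir_k/4.$$
By Proposition 2.3, each $z_i$ lies between two points of $F_i(\theta_i,r_{k+1})$ at distance at most $3r_k/2$. By Proposition 3.2 we can choose $y_i^{k+1}$ among these two points so that
$$A(y^{k+1}-z)\in\tfrac32\kappa r_kZ.$$
Then $\|y^{k+1}-y^k\|_\infty\le2r_k$, which gives the third condition in (4.2) for $k+1$. It also gives $\|P(y^{k+1})-P(y^k)\|_\infty\le3r_k$. Now
$$b-G(y^{k+1})=A(z-y^{k+1})-\big[\rho(P(y^{k+1}))-\rho(P(y^k))\big].$$
By (4.1) the bracket has norm at most $r_k/4\le\kappa r_k/2$. So the right-hand side lies in $2\kappa r_kZ=4\kappa r_{k+1}Z$, and the induction is complete.

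The sequences $(y^k)$ and $(P(y^k))$ converge to the same point $x\in\prod F_i$, with $\|x\|_\infty\le6r$. From (4.1) and (4.2) we get $g(x)=b$.

The proposition follows on taking $r=t/(24\kappa s)$ if $s>0$, and $r=t(1+\|d\|)$ if $s=0$. ∎

**Theorem 4.2.** *Let $f$ be strictly differentiable at $\bar x$ with derivative $A$, and suppose that the convex cone*
$$D=\{d\in\mathbb R^m\mid\langle\lambda,d\rangle\le0\ \text{ for all }\lambda\text{ with }\delta(\lambda)\le N\}$$
*has interior points. Then any $d^1,\dots,d^p\in D$ admit a map $\omega$ that satisfies* (i)–(iii) *and is continuous at $0$. In particular, $D$ is a $K$-derived convex cone for $f$ at $\bar x$, for every $K$.*

**Proof.** If $d\in\operatorname{int}D$, $\lambda\ne0$ and $\delta(\lambda)\le N$, then $\langle\lambda,d\rangle<0$. So Proposition 4.1 applies to every $d\in\operatorname{int}D$.

Fix $d^0\in\operatorname{int}D$. For each positive integer $k$ the set
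$$Q_k=\Big\{\sum_{j=1}^p t_jd^j+\theta d^0\ \Big|\ t\in\mathbb R^p_+,\ \|t\|=1,\ \tfrac1{k+1}\le\theta\le1\Big\}$$
is a compact subset of $\operatorname{int}D$. By Proposition 4.1 and a finite covering, there is $r_k>0$ with the following property. For $d\in Q_k$ and $0<s\le r_k$, the value $f(\bar x)+sd$ is attained at a point of $X$ within $1/k$ of $\bar x$. We may assume that $r_k$ decreases strictly to $0$.

Let $\theta:[0,r_1]\to[0,1]$ satisfy $\theta(0)=0$ and $\theta(r_k)=1/k$, and be affine on each $[r_{k+1},r_k]$. Put $\omega(0)=\bar x$. For $t\in\mathbb R^p_+$ with $r_{k+1}<\|t\|\le r_k$, choose $\omega(t)\in X$ within $1/k$ of $\bar x$ such that
$$f(\omega(t))=f(\bar x)+\sum_{j=1}^p t_jd^j+\|t\|\,\theta(\|t\|)\,d^0.$$
This map has the required properties. The last assertion follows from [4: Corollary 3.2]. ∎

**Remark 4.1.** The cone $D$ contains every vector $\sigma a^i$ that occurs repeatedly with total thickness greater than $N$. It therefore has interior points if $m$ linearly independent vectors do so. When $X$ is totally disconnected and some $d^j\ne0$, no continuous $\omega$ can satisfy (iii). Breckner's requirement of continuity at $0$ only is thus essential in Theorem 4.2.

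## 5. The multiplier rule

Combining Theorem 4.2 with [4: Theorem 4.1] would only put the multiplier in the closed convex hull of the vectors of small defect. Proposition 4.1 gives more.

**Theorem 5.1.** *Let $\bar x$ be a local solution of* (P) *on $X=E_1\times\dots\times E_n$. Suppose that $f$ is differentiable at $\bar x$ with derivative $A$, and that $f_3$ is strictly so. Then there exists $\lambda\in K_1^*\times K_2^*\times K_3^*$, $\lambda\ne0$, such that*
$$\langle\lambda_2,f_2(\bar x)\rangle=\langle\lambda_3,f_3(\bar x)\rangle=0\qquad\text{and}\qquad\delta(\lambda)\le N\le1000m.$$
*In particular, if $\tau_i^\pm\ge\tau>0$ for all $i$, then $\langle\lambda,a^i\rangle=0$ for all but at most $1000m/\tau$ indices $i$.*

**Proof.** Let $Q$ be the set of all vectors
$$k=e-\big(0,\ \sigma f_2(\bar x),\ \sigma'f_3(\bar x)\big),\qquad e\in\operatorname{int}K_1\times\operatorname{int}K_2\times K_3,\quad\sigma,\sigma'\ge0.\tag{5.1}$$
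Its dual cone $Q^*$ consists of those $\lambda\in K_1^*\times K_2^*\times K_3^*$ that satisfy both orthogonality conditions.

Suppose that $\delta(\lambda)>N$ for all $\lambda\in Q^*\setminus\{0\}$. The unit vectors of defect at most $N$ form a compact set disjoint from $Q^*$. Hence there is a finite list $k^1,\dots,k^p\in Q$ such that each of these unit vectors has a negative inner product with some $k^j$. We repeat every member of the list more than $N$ times and keep the notation.

Let $h$ arise from $f$ by replacing $f_1$ and $f_2$ with their affine approximations at $\bar x$. The map
$$g(x,s)=h(x)-\sum_{j=1}^ps_jk^j,\qquad(x,s)\in X\times\mathbb R_+^p,$$
is strictly differentiable at $(\bar x,0)$. Its new columns $-k^j$ have right thickness $1$. So for $g$ every $\lambda\ne0$ has defect greater than $N$.

Fix $k^0\in Q$. By Proposition 4.1 with $d=0$, for small $t>0$ there are points $(x^t,s^t)=(\bar x,0)+O(t)$ in $X\times\mathbb R_+^p$ with $g(x^t,s^t)=f(\bar x)+tk^0$. Consequently
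$$f(x^t)=f(\bar x)+tk^0+\sum_js_j^tk^j+(o(t),o(t),0).$$
Decompose $k^0,\dots,k^p$ as in (5.1), and let $e^0$ be the first summand of $k^0$. For small $t$ we obtain
$$\begin{aligned}
f_1(x^t)-f_1(\bar x)&\in t(e_1^0+o(1))+K_1\subseteq\operatorname{int}K_1,\\
f_2(x^t)&\in(1-O(t))f_2(\bar x)+t(e_2^0+o(1))+K_2\subseteq K_2,\\
f_3(x^t)&\in(1-O(t))f_3(\bar x)+K_3\subseteq K_3.
\end{aligned}$$
Since $x^t\to\bar x$, this contradicts the local optimality of $\bar x$. ∎

**Remark 5.1.** If some $E_i$ are intervals, $\lambda$ can be chosen so that these coordinates contribute nothing to the defect. It suffices to write each such $x_i-\bar x_i$ as the mean of more than $N$ variables ranging over $E_i-\bar x_i$, and to apply the theorem to the new problem. For $C^1$ data the classical Fritz John rule is thus a special case.

**Remark 5.2.** In [4] the remainder of $f_3$ only has to be continuous. Here strict differentiability of $f_3$ cannot be weakened to continuity and differentiability at $\bar x$.

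Let all $E_i$ be the middle-thirds set, $\bar x=0$ and $K_3=\{0\}$. Let the columns of $A$ run through the coordinate unit vectors and their negatives, each more than $N$ times. Then $\delta(\lambda)>N$ for all $\lambda\ne0$. Partition $X\setminus\{0\}$ into relatively open compact sets $U$ with $\operatorname{diam}U\le\operatorname{dist}(0,U)^2$. On each $U$ let $f_3$ be a non-zero constant within $\operatorname{dist}(0,U)^2$ of $A_3(U)$. Put $f_3(0)=0$, $f_1=A_1$ and $f_2=A_2$. Then $f$ is continuous and has derivative $A$ at $0$. But $0$ is the only feasible point, and hence a solution.

We now return to an arbitrary topological space. The next result says that the intervals of parameters in the definition of a derived set may be replaced by Cantor sets, if the remainder is strictly differentiable.

**Corollary 5.2.** *Let $\bar x$ be a local solution of* (P) *on a topological space $X$, let $D\subseteq\mathbb R^m$, and let $0<\tau\le1$. Suppose that for every tuple $(d^1,\dots,d^p)$ in $D$, repetitions allowed, there are $\tau$-thick sets $F_j$ with least element $0$ and a map $\omega:F_1\times\dots\times F_p\to X$ such that*

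(a) *$\omega(0)=\bar x$ and $\omega$ is continuous at $0$,*

(b) *$f\circ\omega$ is strictly differentiable at $0$ with derivative $t\mapsto\sum t_jd^j$.*

*Then some non-zero $\lambda\in K^*$ satisfies both orthogonality conditions of Theorem 5.1 and $\langle\lambda,d\rangle\le0$ for all $d\in D$.*

**Proof.** Given a finite subset of $D$, form a tuple in which each of its elements occurs more than $N/\tau$ times. By (a), the origin is a local solution of the problem with data $f\circ\omega$. A multiplier of defect at most $N$ for this problem is non-positive on the whole subset. The assertion follows from the compactness of the unit sphere. ∎

Finally, we show that the exceptional coordinates cannot be avoided and that their number has the right order.

**Theorem 5.3.** *Let $m\ge2$, let the closure of $K$ contain no line, and let $q\ge4$ be an integer. Put $n=(m-1)(q-2)$. There are Cantor sets $E_1,\dots,E_n$ containing $0$ with $\tau^\pm(E_i,0)\ge1/q$, and a linear map $f$, such that $0$ solves* (P) *and every $\lambda\ne0$ has $\langle\lambda,a^i\rangle\ne0$ for at least $(m-1)(q-3)$ indices $i$. In particular,*
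$$\delta(\lambda)\ge(m-1)(1-3/q)\qquad\text{for all }\lambda\ne0.$$

**Proof.** Let $T=\{\sum_{p\ge1}\varepsilon_pq^{-p}\mid\varepsilon_p\in\{0,1\}\}$. For $1/2<s<1$ put
$$F(s)=\{0\}\cup\bigcup_{p\le0}q^p(s+T),\qquad\tilde E(s)=\{0\}\cup\bigcup_{p\in\mathbb Z}\pm q^p(s+T).$$

We first check that $F(s)$ is $(1/q)$-thick. It suffices that each bounded gap $G$ be flanked on both sides by intervals of length at least $|G|/q$ that meet only shorter gaps. For a gap inside a copy of $T$, the two adjacent smaller copies of $T$ have diameter $|G|/(q-2)$. The gap between $q^{p-1}(s+T)$ and $q^p(s+T)$ has length
$$|G|=q^p\Big(\frac{s(q-1)}q-\frac1{q(q-1)}\Big)<sq^p.$$
Since $s(q-1)>1$, it is longer than all gaps inside $q^p(s+T)$, and than all bounded gaps to its left. The convex hulls of $q^p(s+T)$ and of the part of $F(s)$ to the left of $G$ have lengths at least $q^p/(q-1)$ and $sq^{p-1}$. They are the required intervals.

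Next put $k=q-2$. We claim that $s_1,\dots,s_k$ can be chosen so that
$$x_1+\dots+x_k=0,\quad x_i\in\tilde E(s_i)\qquad\text{implies}\qquad x=0.\tag{5.2}$$
A non-zero solution gives a non-empty index set $I$, signs $\sigma_i$ and integers $p_i$ with
$$\sum_{i\in I}\sigma_iq^{p_i}s_i\in-\sum_{i\in I}\sigma_iq^{p_i}T.$$
We have $0\in T$ and $T/q\subseteq T$, and $-T$ is a translate of $T$. So the set on the right lies in a translate of $q^{\max p_i}(T+\dots+T)$, with $k$ summands. This sum uses only the digits $0,\dots,q-2$ in base $q$, and hence is a null set. There are countably many choices of $I,\sigma_i,p_i$. Thus (5.2) holds for almost all $(s_1,\dots,s_k)$. Fix such a choice.

Since $\operatorname{cl}K$ contains no line, some hyperplane through $0$ meets it only in $0$. Let $h^1,\dots,h^{m-1}$ be a basis of this hyperplane, and put
$$\tilde X=\big(\tilde E(s_1)\times\dots\times\tilde E(s_k)\big)^{m-1},\qquad A_0x=\sum_{l=1}^{m-1}\Big(\sum_{i=1}^kx_{li}\Big)h^l.$$
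By (5.2), $A_0x\notin\operatorname{cl}K$ for $x\in\tilde X\setminus\{0\}$. The set $\tilde X$ is closed and $q\tilde X=\tilde X$. By compactness of $\tilde X\cap\{1\le\|x\|\le q\}$, every matrix $A$ close to $A_0$ has the same property. Choose such an $A$ in which any $m$ columns are linearly independent.

Let $f(x)=Ax$, and take as factors of $X$ the Cantor sets $F(s_i)\cup(-F(s_i))\subset\tilde E(s_i)$. A feasible point better than $0$ would be a non-zero $x\in\tilde X$ with $Ax\in K$. So $0$ solves (P). Any $\lambda\ne0$ is orthogonal to at most $m-1$ columns, and $n-(m-1)=(m-1)(q-3)$. ∎

For $0<\tau\le1/4$ take $q=\lfloor1/\tau\rfloor$, so that $q-3\ge1/(5\tau)$. Let $K$ be as in Theorem 5.3, and consider local solutions at which all one-sided thicknesses are at least $\tau$. In the worst case, the least number of Lagrange equations that a multiplier must violate then lies between
$$\frac{m-1}{5\tau}\qquad\text{and}\qquad\frac{1000\,m}{\tau}.$$
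We have not determined the best constant, nor how far the number of exceptions decreases for sets of thickness much greater than $1$.
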